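\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\Cin}{Cin}

\begin{document}

\title[Detection of a signal with given modulus of continuity]
{On asymptotically minimax detection of a signal\\
with given modulus of continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find asymptotically minimax tests for signal detection in Gaussian white noise when the ball in $B^r_{2\infty}$, $0<r<1$, is defined by the $L_2$ modulus of continuity. In dimension $d$ the optimal kernel is $(1-|u|^{2r})_+$ if $r\le(3-d)/4$, and it has unbounded support otherwise. At this threshold the exact constant has a transition of order $5/2$ for $d=1$ and of infinite order for $d=2$. For $d=1$ the minimax error is asymptotically the same for all $L_p$ separations, $1\le p\le2$, if and only if $r\le1/2$.
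\end{abstract}

\subjclass[2020]{62G10, 62G20, 42A82}
\keywords{Signal detection, asymptotic minimaxity, Nikolskii class, positive definite function}

\maketitle

\section{Introduction. Main Results}

On the torus $\mathbb T^d=\RR^d/\mathbb Z^d$ we observe
\[
dY_\epsilon(t)=\theta(t)\,dt+\epsilon\,dw(t),
\]
where $dw$ is Gaussian white noise. The hypothesis $H_0:\theta=0$ is to be tested. It is known in advance that $\theta$ lies in the Nikolskii ball
\[
N^r(P_0)=\{\theta\in L_2(\mathbb T^d):\ \|\Delta_h\theta\|^2\le 2P_0|h|^{2r}\ \text{ for all } h\in\RR^d\},\qquad 0<r<1 .
\]
Here $\Delta_h\theta=\theta(\cdot+h)-\theta$, $\|\cdot\|$ is the $L_2$ norm and $|\cdot|$ is the Euclidean norm. The sets of alternatives are
\[
Q^p_\epsilon=\{\theta\in N^r(P_0):\ \|\theta\|_p^2\ge\rho_\epsilon\},\quad 1\le p\le2,\qquad Q_\epsilon=Q^2_\epsilon\supset Q_\epsilon^p .
\]
We write $\alpha(L)$ and $\beta_\theta(L)$ for the two error probabilities of a test $L$, and $\beta(L,Q)=\sup_{\theta\in Q}\beta_\theta(L)$. Fix $\alpha\in(0,1)$ and let $\Phi(x_\alpha)=1-\alpha$. Tests $L_\epsilon$ with $\alpha(L_\epsilon)\to\alpha$ are called asymptotically minimax for $Q^p_\epsilon$ if
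\[
\liminf_{\epsilon\to0}\big(\beta(L'_\epsilon,Q^p_\epsilon)-\beta(L_\epsilon,Q^p_\epsilon)\big)\ge0
\quad\text{whenever}\quad \alpha(L'_\epsilon)\le\alpha+o(1).
\]

Ermakov \cite{er17} found such tests for the ball in $B^r_{2\infty}$ given by the inequalities $k^{2r}\sum_{j\ge k}\theta_j^2\le P_0$ on the coefficients in a basis. These balls are the maxisets of quadratic tests \cite{er18}. The classical definition of the same space uses no basis, and its balls are the sets $N^r(P_0)$. Passing to an equivalent norm preserves the rate, but not the exact constant or the optimal test. We ask what these are for $N^r(P_0)$.

Exact asymptotics are known for ellipsoids \cite{er90,jn} and for many other bodies in sequence space \cite{in,is}. They are also known for H\"older classes with separation in the uniform norm \cite{lt}. Kernel tests are asymptotically minimax for alternatives defined through the same kernel \cite{er03}. For balls defined by a modulus of continuity, with separation in an integral norm, we know only of results on rates (see \cite{in,ls,is}).

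As in \cite{er90,in,er17}, the problem reduces to an extremal one. We state it for the autocorrelation function of the signal, since in these terms the smoothness assumption is a pointwise bound. Let $\cR_r$ be the set of real continuous positive definite functions $R\in L_2(\RR^d)$ such that
\[
R(0)=1,\qquad R(u)\ge1-|u|^{2r},\quad u\in\RR^d .
\]
It has a unique element $R_r$ of least $L_2$ norm (Lemma \ref{lext}). Put
\[
I_r=\|R_r\|^2,\qquad b_\epsilon=(\rho_\epsilon/P_0)^{1/(2r)},\qquad
A_\epsilon=I_r\,\epsilon^{-4}\rho_\epsilon^2\,b_\epsilon^d .
\]

We use the orthonormal basis $\phi_j(t)=\cos(2\pi j\cdot t)+\sin(2\pi j\cdot t)$, $j\in\mathbb Z^d$, and write $y_j=\int\phi_j\,dY_\epsilon$, $\theta_j=\int\phi_j\theta\,dt$. By \emph{quadratic tests} with weights $c_j=c_{j\epsilon}$ we mean the tests with critical regions
\[
\sum_jc_j(\epsilon^{-2}y_j^2-1)>\sqrt2\,x_\alpha,\qquad\text{where}\quad\sum_jc_j^2=1,\quad\max_j|c_j|\to0 .
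\]
Fix a real positive definite function $V\in C^2(\RR^d)$ with support in $(-1/2,1/2)^d$ and $V(0)=1$. The numbers
\begin{equation}\label{kappa}
\kappa_j^2=\rho_\epsilon\int_{\RR^d}R_r(t/b_\epsilon)V(t)\cos(2\pi j\cdot t)\,dt
\end{equation}
are nonnegative. Let $L_\epsilon$ be the test with weights $c_j^*=\kappa_j^2(\sum_l\kappa_l^4)^{-1/2}$.

\begin{thm}\label{t1}
Suppose that
\begin{equation}\label{cond}
0<\liminf_{\epsilon\to0}A_\epsilon\le\limsup_{\epsilon\to0}A_\epsilon<\infty .
\end{equation}
Then the tests $L_\epsilon$ are asymptotically minimax for $Q_\epsilon$, and
\begin{equation}\label{main}
\beta(L_\epsilon,Q_\epsilon)=\Phi\big(x_\alpha-(A_\epsilon/2)^{1/2}\big)+o(1).
\end{equation}
Quadratic tests with weights $c_j$ can be asymptotically minimax for $Q_\epsilon$ only if $\sum_j(c_j-c_j^*)^2\to0$.
\end{thm}

The main results concern $R_r$ and $I_r$. Write $\hat f(\omega)=\int f(u)e^{-i\omega\cdot u}du$, let $v_d$ be the volume of the unit ball, and put
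\[
K_r(u)=(1-|u|^{2r})_+,\qquad I^0_r=\|K_r\|^2=\frac{8r^2v_d}{(d+2r)(d+4r)},\qquad r_d=\frac{3-d}4 .
\]

\begin{thm}\label{t2}
{\rm(i)} If $r\le r_d$, then $R_r=K_r$ and $I_r=I_r^0$. Theorem \ref{t1} then holds also with the factor $V$ omitted in \eqref{kappa}.

{\rm(ii)} If $r>r_d$, then $I_r>I^0_r$, the function $\hat R_r$ vanishes on a nonempty open set, and the support of $R_r$ is unbounded.

{\rm(iii)} Quadratic tests with weights proportional to $\hat k(2\pi jh_\epsilon)$ are asymptotically minimax for $Q_\epsilon$, under \eqref{cond}, for some even compactly supported kernel $k\in L_2(\RR^d)$ and some $h_\epsilon\to0$, if and only if $r\le r_d$.
\end{thm}

\noindent{\sl Example.} Let $d=1$, $r\le1/2$ and $\rho_\epsilon=D\epsilon^{8r/(4r+1)}$. The minimax test rejects for large values of
\[
\iint\big(\rho_\epsilon-P_0|s-t|^{2r}\big)_+\,dY_\epsilon(s)\,dY_\epsilon(t),
\]
where $|s-t|$ is the distance on the circle, and
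\[
A_\epsilon=\frac{16r^2}{(2r+1)(4r+1)}\,P_0^{-1/(2r)}D^{(4r+1)/(2r)} .
\]
For Sobolev ellipsoids the function $K_r$ gives the optimal weights of frequencies \cite{er90}. Here it gives the optimal weights of time lags.

\smallskip
Above the threshold we have no closed formula for $I_r$. Lemma \ref{lext} gives the form of $\hat R_r$, and the next theorem shows how $I_r$ departs from $I^0_r$. Let $\Cin(x)=\int_0^xt^{-1}(1-\cos t)\,dt$.

\begin{thm}\label{t3}
Let $\tau=2(r-r_d)\downarrow0$. If $d=1$, then
\[
I_r-I^0_r=c_*\tau^{5/2}(1+o(1)),\qquad c_*=\frac{4\sqrt2}{15\pi^5}\sum_{n=1}^\infty\frac{\Cin(2\pi n)^{5/2}}{n^4}.
\]
If $d=2$, then
\[
I_r-I_r^0=\ell^{-(3+o(1))/\tau},\qquad \ell=\frac{\sqrt\pi\,\Gamma(5/4)}{\Gamma(3/4)}=1.311\ldots
\]
\end{thm}

For $d=1$ the same threshold decides whether the separation norm matters.

\begin{thm}\label{t4}
Let $d=1$, $1\le p<2$, and let \eqref{cond} hold.

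{\rm(i)} If $r\le1/2$, the tests $L_\epsilon$ are asymptotically minimax for $Q^p_\epsilon$, and \eqref{main} holds with $Q^p_\epsilon$ in place of $Q_\epsilon$.

{\rm(ii)} If $r>1/2$, then
$\limsup_{\epsilon\to0}\big[\beta(L_\epsilon,Q^p_\epsilon)-\Phi\big(x_\alpha-(A_\epsilon/2)^{1/2}\big)\big]<0$.
\end{thm}

Below $a=2r$, $\tau=2(r-r_d)=a+(d-3)/2$, $\rho=\rho_\epsilon$ and $b=b_\epsilon$. The letters $c$ and $C$ stand for positive constants that may change from line to line.

\section{Proof of Theorems}

The lemmas stated here are proved in Section \ref{s3}. We have $P_0b^a=\rho$, and \eqref{cond} gives $b\to0$ and $\rho b^{d/2}\asymp\epsilon^2$. The autocorrelation function of a signal is
\begin{equation}\label{auto}
\Gamma_\theta(h)=\int_{\mathbb T^d}\theta(t)\theta(t+h)\,dt=\sum_j\theta_j^2\cos(2\pi j\cdot h)=\|\theta\|^2-\tfrac12\|\Delta_h\theta\|^2 .
\end{equation}
The first two lemmas are versions of standard facts \cite{er90,is}.

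\begin{lemma}\label{lq}
Let $L'_\epsilon$ be quadratic tests and $m(\theta)=2^{-1/2}\epsilon^{-2}\sum_jc_j\theta_j^2$. Then $\alpha(L'_\epsilon)\to\alpha$, and
$\beta_\theta(L'_\epsilon)=\Phi(x_\alpha-m(\theta))+o(1)$
for every family of signals with $\max_j\theta_j^2=o(\epsilon^2)$. If all $c_j\ge0$, this holds uniformly in $\theta\in L_2$.
\end{lemma}

\begin{lemma}\label{lb}
Let $\eta=\sum_i\eta_i$, where the $\eta_i$ are independent symmetric random elements of mutually orthogonal subspaces of $L_2(\mathbb T^d)$, with nonrandom norms $\epsilon x_i$. Suppose that $\sum x_i^2<\infty$, $\max x_i\to0$ and $\sum x_i^4=O(1)$. Put $B_\epsilon=\epsilon^{-4}\sum_iE\langle\eta_i,\eta_i'\rangle^2$, where $\eta'$ is an independent copy of $\eta$. If $\alpha(L'_\epsilon)\le\alpha+o(1)$, then
\[
E\beta_\eta(L'_\epsilon)\ge\Phi\big(x_\alpha-(B_\epsilon/2)^{1/2}\big)+o(1).
\]
\end{lemma}

\begin{lemma}\label{lext}
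The set $\cR_r$ has a unique element $R_r$ of least norm, and
\begin{equation}\label{var}
\langle R_r,R\rangle\ge I_r,\qquad R\in\cR_r .
\end{equation}
There are $\lambda>0$ and a symmetric measure $\mu\ge0$ on the set $\{u\ne0:R_r(u)=1-|u|^a\}$, with $\int|u|^a\,d\mu<\infty$, such that almost everywhere
\begin{equation}\label{dual}
\hat R_r=(\lambda-\psi)_+,\qquad \psi(\omega)=\int(1-\cos\omega\cdot u)\,\mu(du).
\end{equation}
\end{lemma}

\noindent{\sl Proof of Theorem \ref{t1}.}
Since $R_r\in L_2$, we have $\int_{|u|\le T}|R_r|=o(T^{d/2})$ as $T\to\infty$. This and Parseval's identity give
\begin{equation}\label{size}
\max_j\kappa_j^2=o(\rho b^{d/2}),\qquad\sum_j\kappa_j^4=\rho^2b^d(I_r+o(1)).
\end{equation}
So $L_\epsilon$ are quadratic tests with nonnegative weights. Also $1-V(t)\le\min(2,C|t|^2)$, and therefore $1-V(bu)\le\delta|u|^a$ with $\delta=Cb^a\to0$.

For $\theta\in Q_\epsilon$ put $G_\theta(u)=V(bu)\Gamma_\theta(bu)/\|\theta\|^2$. This function is positive definite, has compact support and equals $1$ at zero. From \eqref{auto} and the inequality $1-xy\le(1-x)+(1-y)$ for $x,y\le1$, we get
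\begin{equation}\label{G}
1-G_\theta(u)\le(1+\delta)|u|^a,\qquad
\sum_j\kappa_j^2\theta_j^2=\rho b^d\|\theta\|^2\langle R_r,G_\theta\rangle .
\end{equation}
Hence $(1-2\delta)G_\theta+2\delta R_r(2^{-1/a}\,\cdot)\in\cR_r$. By \eqref{var},
\begin{equation}\label{G2}
\langle R_r,G_\theta\rangle\ge I_r-C\delta,\qquad\theta\in Q_\epsilon .
\end{equation}
Thus $\inf_{Q_\epsilon}m(\theta)\ge(A_\epsilon/2)^{1/2}+o(1)$, and Lemma \ref{lq} gives the upper bound in \eqref{main}.

Now define $\sigma_j^2$ by \eqref{kappa} with $b'=b(1-\delta)^{-1/a}$ in place of $b$. Let $\eta=\sum_j\pm\sigma_j\phi_j$ with independent symmetric signs. On $[-1/2,1/2]^d$ we have $\Gamma_\eta(h)=\rho R_r(h/b')V(h)$. So $\|\eta\|^2=\rho$ and
\[
\rho-\Gamma_\eta(h)\le\rho\big((1-\delta)+\delta\big)|h/b|^a=P_0|h|^a .
\]
By periodicity this bound holds for all $h$, and $\eta\in Q_\epsilon$. The relations \eqref{size} hold for $\sigma_j$ too. Lemma \ref{lb} therefore applies with $B_\epsilon=A_\epsilon+o(1)$, and gives the matching lower bound for all tests.

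Finally, let quadratic tests with weights $c_j$ be asymptotically minimax. Lemma \ref{lq} for the signal $\sum\sigma_j\phi_j$ shows that $\sum c_j\sigma_j^2\ge(1+o(1))(\sum\sigma_j^4)^{1/2}$. Dilations are continuous in $L_2$, so $\sum(\sigma_j^2-\kappa_j^2)^2=o(\rho^2b^d)$. Hence $\sum c_jc_j^*\to1$, which is the last assertion. \qed

\medskip
The range of $r$ in which $K_r$ is positive definite is known \cite{po,ku,go,pa}. We need the following form of this fact, where $J_\nu$ is the Bessel function.

\begin{lemma}\label{lF}
We have
\begin{equation}\label{F}
\hat K_r(\omega)=a(2\pi)^{d/2}|\omega|^{-d-a}F_a(|\omega|),\qquad F_a(x)=\int_0^xt^{\tau+1/2}J_{d/2}(t)\,dt .
\end{equation}
If $\tau\le0$, then $F_a\ge0$ on $(0,\infty)$, with strict inequality for $d=2$. If $\tau>0$, then $F_a$ takes negative values.
\end{lemma}

\noindent{\sl Proof of Theorem \ref{t2}.}
On the support of $K_r$ we have $R_r\ge K_r\ge0$. So $\langle K_r,R_r-K_r\rangle\ge0$. Since $\hat R_r\ge0$, it follows that
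\begin{equation}\label{gap}
I_r-I^0_r\ge\|R_r-K_r\|^2\ge(2\pi)^{-d}\|(\hat K_r)_-\|^2 .
\end{equation}

(i) By Lemma \ref{lF}, $K_r\in\cR_r$. Then \eqref{gap} gives $R_r=K_r$. If $V$ is omitted, \eqref{size} remains true, the weights $c_j^*$ change by $o(1)$ in $l_2$, and for $\theta\in Q_\epsilon$
\[
\sum_j\kappa_j^2\theta_j^2=\rho\int K_r(t/b)\Gamma_\theta(t)\,dt\ge\rho\int K_r(t/b)(\rho-P_0|t|^a)\,dt=\rho^2b^dI_r^0 .
\]
So the upper bound follows as before.

(ii) By Lemma \ref{lF} and \eqref{gap}, $I_r>I_r^0$. Suppose that $\psi\le\lambda$ everywhere. Averaging $\psi$ over centred Gaussian laws with growing variance shows that $\mu$ is finite. By \eqref{dual}, $\hat R_r$ then differs from $\hat\mu$ by a constant, so $\mu(du)=R_r(u)\,du$ on $\RR^d\setminus\{0\}$. Hence $R_r\ge0$, and $R_r(u)=1-|u|^a$ wherever $R_r(u)>0$. This means $R_r=K_r$, a contradiction. Thus the open set $\{\psi>\lambda\}$ is not empty, and $\hat R_r$ vanishes on it. If $R_r$ had compact support, $\hat R_r$ would be real analytic and so would vanish identically.

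(iii) Sufficiency follows from (i). Conversely, suppose these tests are asymptotically minimax. By Theorem \ref{t1} and Parseval's identity, the functions $k(bu/h_\epsilon)$, normalized in $L_2$, converge up to sign to $R_r/\|R_r\|$. Along a subsequence with $b/h_\epsilon\to0$ or $\infty$ they would converge weakly to zero. So $R_r$ is a multiple of a dilation of $k$, and $r\le r_d$ by (ii). \qed

\medskip
The next two lemmas show that \eqref{gap} is sharp near the threshold.

\begin{lemma}\label{l1d}
Let $d=1$ and $\tau\downarrow0$. Then $(2\pi)^{-1}\|(\hat K_r)_-\|^2\ge c_*\tau^{5/2}(1+o(1))$, and there is $R\in\cR_r$ with $\|R\|^2\le I^0_r+c_*\tau^{5/2}(1+o(1))$.
\end{lemma}

\begin{lemma}\label{l2d}
Let $d=2$ and $1<\ell_1<\ell<\ell_2$. For small $\tau>0$ we have $\|(\hat K_r)_-\|^2\ge c\,\ell_2^{-3/\tau}$, and there is $R\in\cR_r$ with $\|R\|^2\le I_r^0+C\tau^{-3}\ell_1^{-3/\tau}$. The constants do not depend on $\tau$.
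\end{lemma}

Theorem \ref{t3} follows from \eqref{gap} and Lemmas \ref{l1d} and \ref{l2d}.

\medskip
The prior used for Theorem \ref{t1} need not be concentrated on $Q^p_\epsilon$. For $p<2$ we need signals of constant modulus.

\begin{lemma}\label{lbin}
Let $d=1$, $a\le1$, and let \eqref{cond} hold. For every $I>I_r^0$ there is a prior $\eta$ satisfying the assumptions of Lemma \ref{lb} such that
\[
|\eta(t)|\equiv\sqrt\rho,\qquad P(\eta\in N^r(P_0))\to1,\qquad B_\epsilon\le I\epsilon^{-4}\rho^2b .
\]
\end{lemma}

\begin{lemma}\label{lflat}
Let $d=1$, $a>1$ and $p<2$. If $\theta=\theta_\epsilon\in Q^p_\epsilon$ and $\|\theta\|^2/\rho\to1$, then $\Gamma_\theta(bu)/\rho\to1$ locally uniformly in $u$.
\end{lemma}

\noindent{\sl Proof of Theorem \ref{t4}.}
(i) The upper bound follows from $Q^p_\epsilon\subset Q_\epsilon$. For the prior of Lemma \ref{lbin} we have $P(\eta\in Q^p_\epsilon)\to1$. So $\beta(L'_\epsilon,Q^p_\epsilon)\ge E\beta_\eta(L'_\epsilon)+o(1)$ for all tests. Apply Lemma \ref{lb} and let $I\downarrow I_r^0=I_r$.

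(ii) By Lemma \ref{lq}, \eqref{size} and \eqref{G}, it suffices to prove that
\[
\liminf_{\epsilon\to0}\ \inf_{\theta\in Q^p_\epsilon}\rho^{-1}\|\theta\|^2\langle R_r,G_\theta\rangle>I_r .
\]
Suppose this fails. By \eqref{G2} there is a sequence of signals $\theta\in Q_\epsilon^p$, $\epsilon\to0$, with $\|\theta\|^2/\rho\to1$ and $\langle R_r,G_\theta\rangle\to I_r$. By Lemma \ref{lflat}, $G_\theta\to1$ locally uniformly.

Take $H(u)=e^{-Tu^2}$ with $T$ so large that $\|H\|\le\|R_r\|/2$. As $a<2$, there is $u_0\in(0,1)$ with $1-H(u)\le|u|^a/2$ for $|u|\le u_0$. Put $s=u_0^a/2$ and $R=(1-s)G_\theta+sH$. For small $\epsilon$ we have $1-R(u)\le|u|^a$ everywhere. For $|u|\le u_0$ this follows from \eqref{G}. For $u_0\le|u|\le2^{1/a}$ we have $1-R\le s+o(1)$, and for larger $|u|$ we use $1-R\le2$. Thus $R\in\cR_r$, and \eqref{var} gives $I_r\le(1-s)I_r+sI_r/2+o(1)$, which is impossible. \qed

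\section{Proof of Lemmas}\label{s3}

\noindent{\sl Proof of Lemma \ref{lq}.}
Write $y_j=\theta_j+\epsilon\xi_j$. The statistic, divided by $\sqrt2$, equals
\[
m(\theta)+\sqrt2\,\epsilon^{-1}\sum c_j\theta_j\xi_j+2^{-1/2}\sum c_j(\xi_j^2-1).
\]
The last term does not depend on $\theta$ and is asymptotically standard normal by Lyapunov's theorem. The variance of the middle term is at most $2\epsilon^{-2}\max\theta_j^2$. This proves the first assertion. If $c_j\ge0$, this variance is also at most $2^{3/2}m(\theta)\max c_j$. So the middle term is negligible along sequences with bounded $m(\theta)$. Along sequences with $m(\theta)\to\infty$, Chebyshev's inequality gives $\beta_\theta\to0$. \qed

\medskip
\noindent{\sl Proof of Lemma \ref{lb}.}
Under $H_0$ the Bayes likelihood ratio is $\Pi=\prod_i(1+X_i)$, where
\[
X_i=e^{-x_i^2/2}E_\eta\cosh\Big(\epsilon^{-1}\int\eta_i\,dw\Big)-1
\]
are independent and centred. We have
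\[
E_0X_i^2=E\cosh\big(\epsilon^{-2}\langle\eta_i,\eta_i'\rangle\big)-1=\tfrac12\epsilon^{-4}E\langle\eta_i,\eta_i'\rangle^2+O(x_i^8).
\]
By Jensen's inequality, $E_0X_i^4\le E(e^{-x_i^2/2}\cosh(x_i\xi)-1)^4\le Cx_i^8$, where $\xi$ is standard normal. Note that $\sum x_i^8\to0$.

Pass to a subsequence on which $(B_\epsilon/2)^{1/2}\to s$. Then $\sum X_i\to s\xi$ in distribution, while $\sum X_i^2\to s^2$ and $\max|X_i|\to0$ in probability. Hence $\log\Pi\to s\xi-s^2/2$ in distribution. With $z=\exp(sx_\alpha-s^2/2)$ we obtain
\[
E\beta_\eta(L'_\epsilon)+z\,\alpha(L'_\epsilon)\ge E_0\min(\Pi,z)\to\Phi(x_\alpha-s)+z\alpha ,
\]
and the lemma follows. \qed

\medskip
\noindent{\sl Proof of Lemma \ref{lext}.}
The set $\cR_r$ is convex and contains $e^{-|u|^a}$. Its elements satisfy $|R|\le1$ and
\[
|R(u)-R(v)|^2\le2(1-R(u-v))\le2|u-v|^a .
\]
By the Arzel\`a--Ascoli theorem it is closed in $L_2$. The projection theorem gives existence, uniqueness and \eqref{var}.

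Let $\mathcal C$ be the convex set of real continuous positive definite $R\in L_2$ with $R(0)=1$ for which $R^\sharp(u)=(1-R(u))/|u|^a$ is bounded. By \eqref{var}, $R_r$ minimizes $\langle R_r,R\rangle$ over $\mathcal C$ under the affine constraint $R^\sharp\le1$ in $C_b(\RR^d\setminus\{0\})$. The function $R=R_r(\cdot/2)$ has $R^\sharp\le2^{-a}$, so Slater's condition holds. By the Lagrange multiplier theorem \cite[\S8.3]{lu} there is a positive linear functional $\Lambda$ on $C_b(\RR^d\setminus\{0\})$ with
\begin{equation}\label{lag}
\langle R_r,R\rangle+\Lambda(R^\sharp)\ge\lambda:=I_r+\Lambda(1),\qquad R\in\mathcal C .
\end{equation}
On functions vanishing at zero and at infinity, $\Lambda$ is given by a measure $|u|^a\mu(du)$ of mass at most $\Lambda(1)$. Define the continuous function $\psi$ as in \eqref{dual}. Symmetrizing $\mu$ does not change $\psi$.

Let $g$ be a bounded probability density with compact support, and take $R(u)=\int\cos(\omega\cdot u)g(\omega)\,d\omega$. Since $0<a<2$, $R^\sharp$ vanishes at zero and at infinity. So \eqref{lag} reads $\int(\hat R_r+\psi)g\ge\lambda$, and hence $\hat R_r+\psi\ge\lambda$ almost everywhere. Integrate this against the probability density $(2\pi)^{-d}\hat R_r$:
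\[
\lambda\le I_r+\int(1-R_r)\,d\mu\le I_r+\int|u|^a\,d\mu\le\lambda .
\]
Equality holds throughout. Thus $\hat R_r+\psi=\lambda$ almost everywhere on $\{\hat R_r>0\}$, and $1-R_r(u)=|u|^a$ for $\mu$-almost all $u$. \qed

\medskip
\noindent{\sl Proof of Lemma \ref{lF}.}
We have $K_r(u)=a\int_0^1s^{a-1}1_{\{|u|\le s\}}\,ds$. The Fourier transform of the indicator is $(2\pi s/|\omega|)^{d/2}J_{d/2}(s|\omega|)$. This gives \eqref{F}.

For $\tau\le0$ we use Makai's comparison argument \cite{ma}. The function $q(t)=\sqrt t\,J_{d/2}(t)$ solves
\[
q''+\big(1-(d^2-1)/(4t^2)\big)q=0,
\]
and the coefficient is nondecreasing. Let $z>0$ be a zero of $q$. By Sturm's comparison, $|q(z+s)|/|q(z-s)|$ is nonincreasing in $s>0$ up to the next zero, and its limit at $s=0$ is $1$. So each arch of $|q|$, reflected in its left end, lies under the preceding arch, strictly so if $d=2$. The first arch is positive and $t^\tau$ is nonincreasing. The assertions for $\tau\le0$ follow.

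For $\tau>0$, two terms of Hankel's expansion of $J_{d/2}$ and integration by parts give
\[
F_a(x)=\sqrt{2/\pi}\,x^\tau\sin\big(x-(d+1)\pi/4\big)+o(x^\tau),\qquad x\to\infty .
\]
So $F_a$ changes sign. \qed

\medskip
\noindent{\sl Proof of Lemma \ref{l1d}.}
Here $a=1+\tau$, and $\tau$ is small. Two integrations by parts give
\[
\hat K_r(\omega)=2a\,\frac{\varphi(\omega)-\cos\omega}{\omega^2},\qquad\varphi(\omega)=\tau\int_0^1u^{\tau-1}\cos\omega u\,du .
\]
We have $0\le1-\varphi\le\tau\Cin$, and $(1-\varphi)/\tau\to\Cin$ locally uniformly. For $\omega\ge1$ the second mean value theorem gives
\begin{equation}\label{phi}
\varphi(\omega)=\omega^{-\tau}\Big(\varphi(1)+\tau\int_1^\omega t^{\tau-1}\cos t\,dt\Big)\ge\omega^{-\tau}(\varphi(1)-2\tau)\ge\tfrac12\omega^{-\tau}.
\end{equation}
For $0\le\sigma\le\tau^{5/4}$ put
\[
g_\sigma(\omega)=2a\,\omega^{-2}(\cos\omega-\varphi(\omega)+\sigma)_+\,1_{\{|\omega|\ge1\}} .
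\]
This function is even and vanishes on $[-\pi,\pi]$. Let $\omega=2\pi n+\sqrt\tau\,x$ with $n\ge1$ and $\sqrt\tau|x|\le\pi$. Then
\begin{equation}\label{dom}
\tau^{-1}(\cos\omega-\varphi(\omega)+\sigma)_+\le\big(C\log(n+1)-2x^2/\pi^2\big)_+ ,
\end{equation}
and the left side tends to $(\Cin(2\pi n)-x^2/2)_+$. Since $\int(z-x^2/2)_+^2\,dx=\frac{16\sqrt2}{15}z^{5/2}$, dominated convergence gives
\begin{equation}\label{gn}
(2\pi)^{-1}\|g_\sigma\|^2=c_*\tau^{5/2}(1+o(1)).
\end{equation}
As $(\hat K_r)_-\ge g_0$, the first assertion follows.

To construct $R$ we round the corners of $K_r$, fill the dips of its Fourier transform, and then remove the effect of the filling on $[-2,2]$. Put
\[
\tilde K(u)=K_r(u)+a\,e(u-1)+a\,e(u+1),\qquad e(u)=\frac{(\tau-|u|)_+^3}{6\tau^2}.
\]
The functions $\tilde K\ge K_r$ differ on a set of measure $4\tau$, where both are $O(\tau)$. So $\|\tilde K\|^2=I_r^0+O(\tau^3)$. The distribution $e''$ is the triangular density on $[-\tau,\tau]$ minus the unit mass at zero. Therefore
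\[
\hat{\tilde K}(\omega)=2a\,\frac{\varphi(\omega)-\chi(\omega)\cos\omega}{\omega^2},\qquad\chi(\omega)=\Big(\frac{\sin(\tau\omega/2)}{\tau\omega/2}\Big)^2 .
\]
Take $\sigma=\tau^{5/4}$, $W=\tau^{-2}$ and $g=g_\sigma1_{[-W,W]}$. Note that $W^\tau\le2$. We claim that
\begin{equation}\label{slack}
\hat{\tilde K}(\omega)+g(\omega)\ge c\,\sigma(1+|\omega|)^{-2-\tau},\qquad\omega\in\RR .
\end{equation}
For $|\omega|<1$ we have $\varphi-\chi\cos\omega\ge\varphi-\cos\omega\ge\omega^2/4$. For $1\le|\omega|\le W$ we have
\[
\varphi-\chi\cos\omega+(\cos\omega-\varphi+\sigma)_+\ge\sigma .
\]
This is clear if $\cos\omega\ge0$, and otherwise it follows from $\varphi\ge1/4$, see \eqref{phi}. For $|\omega|>W$ we have $\chi\le4/|\omega|$, so $\varphi-\chi\cos\omega\ge|\omega|^{-\tau}/4$ by \eqref{phi}. This proves \eqref{slack}.

Define $f$ by $\hat f=g$. Fix an even $\zeta\in C_c^\infty(\RR)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-2,2]$. By \eqref{dom} and $W^\tau\le2$, the integral of $g$ over $|\omega-2\pi n|\le\pi$ is at most $C(\tau\log\tau^{-1})^{3/2}(1+|n|)^{-2-\tau}$. Since $|\hat\zeta(\omega)|\le C(1+|\omega|)^{-5}$, we obtain
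\begin{equation}\label{cut}
|\widehat{f\zeta}(\omega)|=(2\pi)^{-1}|g*\hat\zeta(\omega)|\le C(\tau\log\tau^{-1})^{3/2}(1+|\omega|)^{-2-\tau}.
\end{equation}

Put $R=\tilde K+f(1-\zeta)$. As $(\tau\log\tau^{-1})^{3/2}=o(\sigma)$, \eqref{slack} and \eqref{cut} give $\hat R\ge0$. So $R$ is positive definite. On $[-2,2]$ we have $R=\tilde K\ge K_r$, and $R(0)=1$. Outside this interval $R\ge-1>1-|u|^a$. Thus $R\in\cR_r$. The two terms of $R$ have disjoint supports, whence
\[
\|R\|^2\le\|\tilde K\|^2+\|f\|^2\le I^0_r+O(\tau^3)+(2\pi)^{-1}\|g_\sigma\|^2 .
\]
It remains to apply \eqref{gn}. \qed

\medskip
\noindent{\sl Proof of Lemma \ref{l2d}.}
Here $a=1/2+\tau$, and
\[
F_a(x)=\int_0^xt^aJ_1(t)\,dt=-x^aJ_0(x)+a\int_0^xt^{a-1}J_0(t)\,dt .
\]
We use Weber's integral $\int_0^\infty t^{a-1}J_0(t)\,dt=2^{a-1}\Gamma(a/2)/\Gamma(1-a/2)$, valid for $0<a<3/2$, and the expansion $J_0(x)=\sqrt{2/(\pi x)}\cos(x-\pi/4)+O(x^{-3/2})$; see \cite{wa}. Uniformly in $0\le\tau\le1/4$ and $x\ge1$, they give
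\begin{equation}\label{F2}
\sqrt{\pi/2}\,F_a(x)=\ell+O(\tau)-x^\tau\cos(x-\pi/4)+O(x^{-3/4}).
\end{equation}

Let $W=\ell_2^{1/\tau}$. By \eqref{F2}, $F_a\le-c$ on a subset of $[W,2W]$ of measure at least $cW$. Then \eqref{F} gives
\[
\|(\hat K_r)_-\|^2\ge cW^{-2-2a}=c\,\ell_2^{-2}W^{-3},
\]
which is the first assertion.

Now let $W=\ell_1^{1/\tau}$. For small $\tau$ we have $F_a\ge0$ on $[0,W]$. On $[X,W]$, with $X$ large and fixed, this follows from \eqref{F2}. On $[0,1]$ the integrand is nonnegative. On $[1,X]$ the function $F_a$ converges uniformly to $F_{1/2}$, which is strictly positive by Lemma \ref{lF}.

Put $h=(\tau W)^{-1}\to0$. Let $S$ be uniform on an interval of length $h$, placed so that $ES^a=1$. This interval contains $1$. Define
\[
R(u)=E(S^a-|u|^a)_+ .
\]
Then $R(0)=1$, and $R\ge K_r$ by Jensen's inequality. The two functions differ only where $\big||u|-1\big|\le h$, and there both are $O(h)$. So $\|R\|^2\le I_r^0+Ch^3$.

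By \eqref{F}, $\hat R(\omega)=2\pi a\,x^{-2-a}EF_a(Sx)$ with $x=|\omega|$. This is nonnegative for $x\le W/2$. For $x>W/2$, integration by parts gives
\[
\big|E(Sx)^\tau\cos(Sx-\pi/4)\big|\le Ch^{-1}x^{\tau-1}\le C\tau ,
\]
so $EF_a(Sx)>0$ by \eqref{F2}. Hence $R\in\cR_r$. \qed

\medskip
\noindent{\sl Proof of Lemma \ref{lbin}.}
We use the representation of a convex covariance as a mixture of triangles, and its well-known realization by a random grid (see, for example, \cite{rr}). Let $U$ have density $a(1-a)x^{a-1}$ on $(0,1)$ and an atom of mass $a$ at $1$. Direct integration gives $E(1-|u|/U)_+=K_r(u)$.

Fix $\gamma\in(0,1)$. Cut the line into cells of the same length $U+\gamma$, with a uniformly distributed shift. Let $Z$ be equal to an independent symmetric sign on each cell. The process $Z$ is stationary. Since $U+\gamma\ge(1+\gamma)U$, its covariance satisfies
\[
K_{r,\gamma}(u)=E\Big(1-\frac{|u|}{U+\gamma}\Big)_+\ge1-(1+\gamma)^{-a}|u|^a .
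\]
By dominated convergence we can choose $\gamma$ with $\|K_{r,\gamma}\|^2\le I$.

Fix a large $M$. Divide the circle of length $1/b$ into $n=\lfloor1/(bM)\rfloor$ arcs of equal length $l\in[M,2M]$. Let $z$ coincide with an independent copy of $Z$ on each arc, and put $\eta(t)=\sqrt\rho\,z(t/b)$. Let $\eta_i$ be the parts of $\eta$ on the separate arcs. Then $x_i^2=\epsilon^{-2}\rho bl\asymp b^{1/2}$ and $n\asymp b^{-1}$. So the assumptions of Lemma \ref{lb} hold, and
\[
B_\epsilon=n\epsilon^{-4}\rho^2b^2\int_0^l\!\!\int_0^lK_{r,\gamma}^2(s-t)\,ds\,dt\le I\epsilon^{-4}\rho^2b .
\]

By \eqref{auto}, $\eta\in N^r(P_0)$ means that
\begin{equation}\label{D}
D(u):=1-b\int_0^{1/b}z(s)z(s+u)\,ds\le u^a\qquad\text{for all }u>0 .
\end{equation}
Let $\nu$ be the number of jumps of $z$ per unit length. Then $\nu\le\gamma^{-1}+2$, $D(0)=0$, and $D$ is Lipschitz with constant $2\nu$.

Let $a=1$, so that $U=1$. By the law of large numbers, $2\nu\le(1+\gamma)^{-1}+2/M+o_P(1)$. For large $M$ this gives \eqref{D} with probability tending to one.

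Let $a<1$. The Lipschitz bound gives \eqref{D} for $u\le u_0$, where $u_0>0$ depends only on $a$ and $\gamma$. For $u\ge2^{1/a}$ it follows from $D\le2$. On $[u_0,2^{1/a}]$, for large $M$,
\[
ED(u)=1-(1-u/l)K_{r,\gamma}(u)\le(1+\gamma)^{-a}u^a+u/M\le u^a-c .
\]
Moreover $1-D(u)$ is an average of $n$ bounded variables, each determined by two adjacent arcs. So its variance is $O(1/n)$. Chebyshev's inequality on a finite grid and the Lipschitz bound give $\sup_{[u_0,2^{1/a}]}|D-ED|\to0$ in probability. This proves \eqref{D} with probability tending to one. \qed

\medskip
\noindent{\sl Proof of Lemma \ref{lflat}.}
There is $c_p>0$ such that
\[
x^2-1-\tfrac2p(x^p-1)\ge c_p(x-1)^2,\qquad x\ge0 ,
\]
because the left side divided by $(x-1)^2$ extends to a positive continuous function on $[0,\infty]$. Put $f=\theta/\sqrt\rho$, and let $s=\pm1$ be the sign of $f$. Integrating the inequality with $x=|f|$ and using $\|f\|_p\ge1$, we get
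\[
\|f-s\|^2\le(\|f\|^2-1)/c_p\to0 .
\]
Since $s$ is two-valued, $\|\Delta_hs\|^2=2\|\Delta_hs\|_1$ is subadditive in $h$. This is Matheron's triangular inequality, see \cite{mk}. Hence $\|\Delta_{bu}s\|\le\sqrt n\,\|\Delta_{bu/n}s\|$ for every integer $n\ge1$. Together with $\|\Delta_{bu/n}f\|^2\le2|u/n|^a$, this gives
\[
\|\Delta_{bu}f\|\le\sqrt2\,|u|^{a/2}n^{(1-a)/2}+4\sqrt n\,\|f-s\| .
\]
Let first $\epsilon\to0$ and then $n\to\infty$, and apply \eqref{auto}. \qed

\end{document}
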